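\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Doubly Controlled Counterfactual Learning:\\ Reversal and the Limits of Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighting combined with a reward model has been proposed as a cure for degenerate learning from deterministic logs. We show that it fails even for a Gibbs model of fixed dimension, an exact reward model and unlimited data. Under implicit exploration and sufficiently noisy feedback, the maximizer of the objective approaches the \emph{reverse} of the logging system, except with probability exponentially small in the dimension. We then determine, up to constant factors, the worst-case regret for every size of the batch over which weights are normalized. The best size gives regret of order $(\log n/n)^{1/3}$ on a log of size $n$.
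\end{abstract}

\section{Introduction}

A deployed translation service collects feedback on the translations that it shows, and it usually shows only the one that it scores highest. Learning from such a log is attractive because it needs no experiments on users. The standard objectives, however, can be maximized in unintended ways. \citet{LGR17} prove that inverse propensity scoring (IPS) is maximized by giving probability one to every logged output. They also prove that its reweighted variant \citep{SJ15} is maximized by avoiding all logged outputs except a best-rated one. Both theorems allow arbitrary policies. The authors argue that the doubly controlled (DC) and doubly robust (DR) objectives of \citet{LSR17}, which add a reward model, remove the problem. They leave open the effect of implicit exploration by random inputs \citep{BBK21}, and how to avoid normalizing over the whole log. A natural way to avoid it is to normalize within mini-batches \citep{KKMR18}.

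Later negative results rely on missing information or on very rich policies. \citet{SSJ20} construct rewards for which IPS fails when the logger omits some outputs. \citet{BWRB21} show that for overparameterized policies the doubly robust objective can be unstable even with an exact reward model. Closest to our work, \citet{LFB22} show that a reweighted objective can be inflated by avoiding unfavorable inputs. Their bandit example has fewer examples than outputs, and they remark that an imperfect reward model leaves residuals that can be exploited in the same way. For the evaluation of a fixed policy, \citet{JG26} show that an optimal additive baseline asymptotically dominates reweighting in mean squared error.

The purpose of this paper is to determine how far reweighting with a reward model can go when the policy has a fixed number $d$ of parameters. Theorem~\ref{thm:reversal} shows that the degeneracy survives double control, on every problem that satisfies four general conditions. Implicit exploration then forces the learned system to select the output that the logger ranks \emph{last}. Theorem~\ref{thm:batch} shows that normalizing over batches of size $B$ gives worst-case regret of order
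\[
\min\Big\{1,\ \frac WB+\sqrt{\frac{dB\log(BK)}{n}}\Big\}.
\]
Here $K$ bounds the number of outputs per input. The worst case is over problems where the reward model is exact or all propensities are at least $1/W$. Thus normalizing over the whole log is harmful, and no batch size reaches the rate $n^{-1/2}$ that is available without reweighting.

\section{Counterfactual Learning with Reweighted Objectives}

An input $x$ has a set $\Y(x)$ of at most $K$ outputs with features $\phi(x,y)\in\R^d$, where $K\ge2$. The log consists of $n$ i.i.d.\ examples $(x_t,y_t,\delta_t)$. The output $y_t$ is drawn from a logging policy $\mu$ and has propensity $\mu_t=\mu(y_t|x_t)$, which equals $1$ under deterministic logging. The reward $\delta_t\in[0,1]$ has conditional mean $r(x_t,y_t)$. Its randomness may be user noise. If $x$ is identified with its table of features, it may also be the part of a deterministic score that the features do not explain.

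Target policies are Gibbs models $\pi_w(y|x)\propto\exp(w^\top\phi(x,y))$ with $w\in\R^d$. We call $w^\top\phi(x,y)$ the \emph{score} of $y$. The value of a policy is $V(w)=\E\sum_y\pi_w(y|x)r(x,y)$, and we write $V^*=\sup_wV(w)$ and $V_*=\inf_wV(w)$.

Let $\rho_t=\pi_w(y_t|x_t)/\mu_t$. For a batch $I\subseteq\{1,\dots,n\}$ let $\bar\rho_t=\rho_t/\sum_{s\in I}\rho_s$. Given a reward model $g$, define
\begin{equation}\label{eq:F}
F_I(w)=\sum_{t\in I}\bar\rho_t\,\big(\delta_t-g(x_t,y_t)\big)+\frac1{|I|}\sum_{t\in I}\sum_{y\in\Y(x_t)}g(x_t,y)\,\pi_w(y|x_t).
\end{equation}
We call the two sums the \emph{residual term} and the \emph{direct term}. Let $\hat V_n$ denote $F_I$ for the whole log. For $g=0$ this is the objective that \citet{LGR17} call DPM+R under deterministic logging and IPS+R under stochastic logging. For $g=\hat c\hat\delta$, with a regression model $\hat\delta$ and a scalar $\hat c$, it is $\hat c$\,DC or $\hat c$\,DR. As in their table of gradients, the direct term uses $\pi_w$ in both cases.

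For $n=kB$, an \emph{epoch} is a partition of the log into $k$ batches of size $B$. The objective $\hat V_B$ is the average of $F_I$ over the batches of one or more epochs, chosen independently of the data. This covers fixed batches, reshuffled batches, and the average over all subsets of size $B$.

The supremum of an objective need not be attained, so we use the following convention.

\begin{definition}
A sequence $(w^{(i)})$ is \emph{maximizing} if $\hat V_B(w^{(i)})\to\sup_w\hat V_B(w)$. We denote by $\Reg^-$ the infimum and by $\Reg^+$ the supremum of the limit points of $V^*-V(w^{(i)})$ over all maximizing sequences.
\end{definition}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We need a uniform deviation bound that restricts neither the parameters, the features nor the propensities. Put
\[
\psi=\min\big\{1,\sqrt{d\log(BK)/k}\big\}.
\]

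\begin{lemma}\label{lem:uniform}
Let $Z_1,\dots,Z_k$ be i.i.d.\ batches of size $B$. Let
\[
f_w(Z)=\sum_ta_t\bar\rho_t+\frac1B\sum_t\sum_yb_{t,y}\,\pi_w(y|x_t),
\]
where $a_t,b_{t,y}\in[-1,1]$ depend on the batch $Z$ but not on $w$. Then
\[
\E\sup_w\Big|\frac1k\sum_{j=1}^kf_w(Z_j)-\E f_w(Z_1)\Big|^2\le C\psi^2 .
\]
\end{lemma}

\textit{Proof.} Fix $\epsilon\in(0,1)$ and one batch. Define the affine forms $\ell_{t,y}(w)=w^\top(\phi(x_t,y)-\phi(x_t,y_t))+\log\mu_t$, so that $1/\rho_t=\sum_ye^{\ell_{t,y}}$ and $\pi_w(y|x_t)=\rho_te^{\ell_{t,y}}$. Let $T=\log(BK/\epsilon)$. Consider all functions $\ell-\ell'-i\epsilon$, where $\ell,\ell'$ are two of the forms and $i$ is an integer with $|i|\le\lceil T/\epsilon\rceil$. There are at most $(2BK/\epsilon)^4$ of them.

Suppose that these functions have the same signs at $w$ and at $w'$. Then the forms are ordered in the same way at both points. Each difference $\ell-\ell'$ either moves by at most $\epsilon$ or exceeds $T$ in absolute value at both points. Let $\ell_t$ be the largest form of example $t$, and let $\ell_{\min}$ be the smallest of the $\ell_t$.

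The numbers $e^{\ell_{t,y}-\ell_t}$, $y\in\Y(x_t)$, have a sum $s_t\in[1,K]$. Each changes by a factor of at most $e^\epsilon$ or stays below $\epsilon/(BK)$. So $\pi_w(\cdot|x_t)$ changes by $O(\epsilon)$ in total variation, and $s_t$ changes by a factor $e^{O(\epsilon)}$. The numbers $e^{\ell_{\min}-\ell_t}/s_t$ are proportional to $\rho_t$ and sum to at least $1/K$. Each changes by a factor $e^{O(\epsilon)}$ or stays below $\epsilon/(BK)$. So $\bar\rho$ also changes by $O(\epsilon)$ in total variation, and $|f_w-f_{w'}|\le C\epsilon$.

Any $N\ge d$ affine functions on $\R^d$ have at most $(2eN/d)^d$ sign vectors. Hence, on any $s\ge d$ batches, at most $\big((s/d)(CBK/\epsilon)^4\big)^d$ functions $f_w$ can be pairwise more than $\epsilon/2$ apart in the maximum norm.

We now use the subsampling argument of \citet{Dud78}. Suppose that $P$ functions are pairwise more than $\epsilon$ apart in the empirical $L_2$ norm of $Z_1,\dots,Z_k$. Since $|f_w|\le2$, each pair differs by more than $\epsilon/2$ on a fraction at least $\epsilon^2/32$ of the batches. By a union bound, $s=d+\lceil64\epsilon^{-2}\log P\rceil$ batches drawn with replacement separate all pairs with positive probability. Therefore
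\[
P^{1/d}\le C\,(1+\log P^{1/d})\,(BK/\epsilon)^6,
\]
which gives $\log P\le Cd\log(BK/\epsilon)$. Symmetrization and Dudley's entropy integral bound the expected supremum by $Ck^{-1/2}\int_0^1\sqrt{d\log(BK/\epsilon)}\,d\epsilon$. The supremum is also at most $4$, so its mean is at most $C\psi$. Changing one batch moves it by at most $4/k$, so its variance is at most $C/k\le C\psi^2$ by the Efron--Stein inequality. \qed

\section{Degenerate Behaviour under Double Control}

In this section weights are normalized over the whole log, $d\ge2$, and $\Y(x)=\{1,\dots,K\}$. The logging system ranks outputs by their scores under a unit vector $w_\mu$. Let $u_*=-w_\mu$. We make four assumptions.

\begin{enumerate}
\item[(A1)] \emph{Cautious logging.} The logger never shows the output that it ranks last.
\item[(A2)] \emph{General position.} For $y\ne y'$, the vector $\phi(x,y)-\phi(x,y')$ lies in any fixed proper linear subspace with probability zero.
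\item[(A3)] \emph{Implicit exploration.} For every unit vector $u\ne u_*$, with positive probability the logged output is the unique maximizer of $u^\top\phi(x,\cdot)$.
\item[(A4)] \emph{Noisy feedback.} There are constants $r_{\max}<\delta_{\rm hi}$ and $q>0$ such that $r(x,y)\le r_{\max}$ and $\Prob(\delta\ge\delta_{\rm hi}\mid x,y)\ge q$ for all $x,y$.
\end{enumerate}

Assumption (A1) covers deterministic logging, and also sampling from any number of top outputs smaller than $K$. For these loggers, (A2) and (A3) hold whenever arbitrary feature vectors are perturbed by independent nondegenerate Gaussian noise, as in the smoothed model of \citet{KMRWW18}. To verify (A3), note that $z=u+w_\mu$ has positive inner product with both $u$ and $w_\mu$. With positive probability all differences $\phi(x,1)-\phi(x,y)$, $y\neq1$, are close to $z$, and then both vectors rank output $1$ first.

\begin{definition}
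For $\gamma\in(0,1)$, a vector $w$ is \emph{$\gamma$-reversed} if $\|w\|>1/\gamma$ and $\big\|w/\|w\|-u_*\big\|<\gamma$.
\end{definition}

As $\gamma\to0$, the $\gamma$-reversed policies converge, for almost every input, to the policy that selects the output ranked last by the logger. If $r$ is an increasing function of the logger's score, this is the worst of all policies. We will show that learning leads there.

\begin{thm}\label{thm:reversal}
Assume (A1)--(A4). Let $g$ be a reward model, possibly trained on the log, such that $\|g-\lambda r\|_\infty\le\eta$ with probability tending to one. Suppose that the constants $\lambda,\eta\ge0$ satisfy
\begin{equation}\label{eq:gap}
\delta_{\rm hi}-\max\{1,\lambda\}\,r_{\max}>\lambda(V^*-V_*)+4\eta .
\end{equation}
Then for every $\gamma\in(0,1)$, with probability at least $1-(1-q)^d-o(1)$ as $n\to\infty$, every maximizing sequence of $\hat V_n$ is eventually $\gamma$-reversed.
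\end{thm}

For DPM+R and IPS+R we have $\lambda=\eta=0$, so \eqref{eq:gap} always holds. For DC and DR with the exact model $g=r$, it holds whenever the feedback is a click and all click rates lie in $[q,1/2]$. With $d=14$ and $q=0.3$, the asymptotic probability of reversal exceeds $0.99$. In this situation the direct term alone converges uniformly to $V$ by Lemma~\ref{lem:uniform}. The failure is therefore caused entirely by the residual term.

The proof rests on the fact that, however long the log is, the Gibbs model can still single out $d$ of its examples.

\begin{definition}
Example $t$ is \emph{isolable} if there is a $u\in\R^d$ such that $y_t$ maximizes $u^\top\phi(x_t,\cdot)$, while $y_s$ does not maximize $u^\top\phi(x_s,\cdot)$ for any $s\ne t$.
\end{definition}

For such a $u$ we have $\pi_{\alpha u}(y_t|x_t)\ge1/K$ for all $\alpha>0$, while $\pi_{\alpha u}(y_s|x_s)\to0$ as $\alpha\to\infty$ for $s\ne t$. Hence $\bar\rho_t\to1$.

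\begin{lemma}\label{lem:isolate}
Assume (A1) and (A2). Almost surely, the following holds. If for every nonzero $v\perp u_*$ some $y_t$ is the unique maximizer of $v^\top\phi(x_t,\cdot)$, then at least $d$ examples are isolable.
\end{lemma}

\textit{Proof.} Call $\phi(x_t,y)-\phi(x_t,y_t)$, for $y\ne y_t$, the \emph{differences} of example $t$. By (A2) and independence, the following three properties hold almost surely. No difference is orthogonal to $u_*$. Any two differences from distinct examples are linearly independent. Any set of at most $d-1$ differences from distinct examples, together with $u_*$, is linearly independent.

Let $Q_t$ be the closed cone of all $u$ with $u^\top z\le0$ for every difference $z$ of example $t$. Example $t$ is isolable exactly if some point lies in $Q_t$ and in no other cone. By (A1), each example has a difference $z_t$ with $u_*^\top z_t>0$. In particular $u_*$ lies in no cone.

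Suppose that the set $E$ of isolable examples has at most $d-1$ elements. The projections of the $z_t$, $t\in E$, onto $u_*^\perp$ are linearly independent. So
\[
O=\{v\in u_*^\perp\setminus\{0\}: v^\top z_t>0\text{ for all }t\in E\}
\]
is a nonempty open subset of $u_*^\perp$. For differences $z,z'$ from distinct examples, $(u_*^\top z)z'-(u_*^\top z')z$ is a nonzero vector in $u_*^\perp$. Choose $v\in O$ that is orthogonal to none of these finitely many vectors. Then no point of the ray $\{u_*+sv:s\ge0\}$ is orthogonal to differences from two distinct examples.

By hypothesis the ray lies in some cone for large $s$. Let $u$ be its first point in $\bigcup_tQ_t$. We have $u\ne u_*$, and no earlier point of the ray lies in a cone. So every example whose cone contains $u$ has a difference orthogonal to $u$. By the choice of $v$, exactly one cone $Q_t$ contains $u$, and thus $t\in E$. But then $u^\top z_t>0$ because $v\in O$, which contradicts $u\in Q_t$. \qed

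\medskip
\textit{Proof of Theorem~\ref{thm:reversal}.} By (A3) and continuity of measure, every unit vector $u\ne u_*$ has a neighborhood such that, with positive probability, all its vectors rank the logged output strictly first. Finitely many such neighborhoods cover the compact set of unit vectors with $\|u-u_*\|\ge\gamma$. Let $\kappa>0$ be the smallest of their probabilities.

We first bound the objective at vectors $w$ that are not $\gamma$-reversed. If $\|w\|>1/\gamma$, then $\E\rho_t\ge\E\pi_w(y_t|x_t)\ge\kappa/K$. On the ball $\|w\|\le1/\gamma$, the function $\E\pi_w(y_t|x_t)$ is positive and continuous. So $\E\rho_t$ is bounded away from zero over all these $w$.

Now apply Lemma~\ref{lem:uniform} with $B=1$, after truncating $1/\mu_t$. The truncation error vanishes uniformly in $w$ as the level grows, because $\E[1/\mu_t]\le K$. We obtain, in probability and uniformly in $w\in\R^d$,
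\[
\frac1n\sum_t\rho_t\to\E\rho_1,\qquad
\frac1n\sum_t\rho_t\big(\delta_t-r(x_t,y_t)\big)\to0,\qquad
\frac1n\sum_{t,y}r(x_t,y)\pi_w(y|x_t)\to V(w).
\]
Replacing $g$ by $\lambda r$ changes \eqref{eq:F} by at most $2\eta$. Hence, uniformly over all $w$ that are not $\gamma$-reversed,
\begin{equation}\label{eq:outside}
\hat V_n(w)\le\max\{1-\lambda,0\}\,r_{\max}+\lambda V^*+2\eta+o_P(1).
\end{equation}

Next we bound the supremum from below. With probability tending to one, each of the neighborhoods above has an example in the log whose output all its vectors rank strictly first. The neighborhoods cover all unit vectors orthogonal to $u_*$, so Lemma~\ref{lem:isolate} gives $d$ isolable examples. Isolability depends only on the inputs and outputs, and given these the rewards are independent. By (A4), with probability at least $1-(1-q)^d-o(1)$, some isolable example has $\delta_t\ge\delta_{\rm hi}$. Letting $\bar\rho_t\to1$ for this example gives
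\begin{equation}\label{eq:inside}
\sup_w\hat V_n(w)\ge\delta_{\rm hi}-\lambda r_{\max}+\lambda V_*-2\eta-o_P(1).
\end{equation}
By \eqref{eq:gap}, the right side of \eqref{eq:inside} exceeds that of \eqref{eq:outside} by a positive constant, with probability tending to one. \qed

\medskip
The proof is unchanged if we subtract a nonnegative penalty that tends to zero as $\bar\rho$ tends to a point mass. The empirical variance penalty of \citet{SJ15} is of this kind, so it does not prevent reversal.

\section{Degenerate Behaviour under Mini-Batch Reweighting}

One isolated example can control the objective only because the whole log shares one normalizer. With many batches, a policy has to exploit noise in many of them at once. Small batches, on the other hand, bias the estimate. We determine the resulting trade-off over the problems on which a doubly robust method is expected to work.

\begin{definition}
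The class $\mathcal P$ consists of all problems with $d$ features and at most $K$ outputs per input, together with a fixed reward model $g$ with values in $[0,1]$, such that (a) $g=r$, or (b) $\mu(y|x)\ge1/W$ for all $x$ and all $y\in\Y(x)$.
\end{definition}

\begin{thm}\label{thm:batch}
There are absolute constants $c,C,n_0$ such that the following holds. Let $d,K,W\ge4$, $B\ge2$ and $n=kB\ge n_0$, and put $\beta=\min\{1,W/B\}$. Then for every choice of epochs,
\[
c\,(\beta+\psi)\ \le\ \sup_{\mathcal P}\E\,\Reg^-\ \le\ \sup_{\mathcal P}\E\,\Reg^+\ \le\ C\,(\beta+\psi).
\]
\end{thm}

The lower bound needs two examples. The first shows that under deterministic logging a whole batch may be worth no more than one observation.

\begin{lemma}\label{lem:noise}
There is an absolute constant $B_0$ such that for $B\ge B_0$ and $d,K\ge4$, some problem with $g=r$ has $\E\,\Reg^-\ge c\psi$. Its logger deterministically shows the top output of a Gibbs model.
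\end{lemma}

\textit{Proof.} \emph{The problem.} Let
\[
m=\max\big\{1,\min\{\lfloor d/2\rfloor-1,\lfloor k/200\rfloor\}\big\},\qquad M=B(K-3).
\]
Arrange the numbers $1,\dots,M$ in $K-3$ rows of length $B$. We use $2m+2\le d$ coordinates of $w$, named $w_1,w_2$ and $w_{j,1},w_{j,2}$ for $j\le m$. We specify features through the scores that they produce. The numbers $\Delta\in(0,1)$ and $\Lambda>1$ are chosen at the end.

With probability $1/2$ the input is \emph{plain}. It has three outputs, with scores $0,w_1,w_2$ and deterministic rewards $0,\Delta,0$. Otherwise the input is \emph{noisy}. It then consists of a uniform block number $j\le m$ and a set $S$ that contains one uniform number from each row, all drawn independently. A noisy input has one output with score $0$ and one with score $\Lambda w_1$. For each maximal integer interval $[l,l']$ in $\{0,\dots,M\}\setminus S$, it has a further output with score
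\begin{equation}\label{eq:interval}
8\big(-w_{j,2}+(l+l')\,w_{j,1}-(l-\tfrac12)(l'+\tfrac12)\,w_2\big).
\end{equation}
There are at most $K-2$ intervals, hence at most $K$ outputs. All rewards on noisy inputs are fair coin flips in $\{0,1\}$. The logger always shows the output with score $0$. This is the unique top output for $w_1=w_2=-1$, $w_{j,1}=0$ and $w_{j,2}=(M+1)^2$.

Let $\xi_t=\delta_t-r(x_t,y_t)$, which is $0$ on plain examples and $\pm\frac12$ on noisy ones. Let $R(w)$ be the residual term of $\hat V_B(w)$. It does not depend on $\Delta$, and the direct term varies with $w$ by at most $\Delta$. Write $R=R_0+R_1$, where $R_0$ is the contribution of the batches without a plain example. We have
\begin{equation}\label{eq:R}
\E\sup_w|R|^2\le C\psi^2,\qquad\E\sup_w|R_0|\le C\,2^{-B/2}\psi .
\end{equation}
By convexity it suffices to check this for one epoch. The first bound is Lemma~\ref{lem:uniform}. For the second, condition on which batches have no plain example, and let $k'$ be their number. They are i.i.d.\ with centered residual terms, so Lemma~\ref{lem:uniform} gives the conditional bound $C\psi\sqrt{k'/k}$. Finally, $\E k'=2^{-B}k$.

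\emph{Good policies.} Call $w$ \emph{good} if it selects the output with reward $\Delta$ with probability at least $3/4$ on the plain input. Every other $w$ has regret at least $\Delta/8$. A good $w$ has $w_1\ge1$. Under it, plain examples have $\rho_t\ge e^{-w_1}/2$ and noisy examples have $\rho_t\le e^{-\Lambda w_1}$. Therefore
\begin{equation}\label{eq:good}
|R_1(w)|\le Be^{1-\Lambda}\quad\text{for all good }w.
\end{equation}

\emph{Degenerate policies.} For $\mathbf i\in\{0,\dots,M\}^m$, define $w(\mathbf i)$ by $w_1=-1$, $w_2=1$ and $(w_{j,1},w_{j,2})=(i_j,i_j^2)$. Call a noisy example $(j,S)$ \emph{selected} if $i_j\in S$. At $w(\mathbf i)$ the score \eqref{eq:interval} equals $8(i_j-l+\frac12)(l'+\frac12-i_j)$. This is at least $2$ if $i_j\in[l,l']$ and negative otherwise.

Along $\alpha w(\mathbf i)$ with $\alpha\to\infty$, selected examples thus have $\rho_t\to1$. Plain examples have $\rho_t\sim e^{-\alpha}$, and all others have $\rho_t\le e^{-2\alpha}$. So $R_1(\alpha w(\mathbf i))$ converges to an average $A(\mathbf i)$ over the batches. A batch contributes the mean of its selected $\xi_t$ if it contains both a plain and a selected example, and it contributes $0$ otherwise.

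We will choose $\hat{\mathbf i}$ as a function of the unordered log so that
\begin{equation}\label{eq:A}
\E A(\hat{\mathbf i})\ge c_1\psi,
\end{equation}
where $c_1\in(0,1)$ does not depend on $B_0$ once $B_0$ is large.

Let $n_p$ be the number of plain examples and $N$ the number of selected ones. Let $D$ be the number of selected examples with reward $1$ minus the number with reward $0$. Our choice will always have $D\ge0$. By exchangeability, the expected contribution of any batch equals that of a uniformly random subset of size $B$. Draw this subset in order. Given the log, the probability that the first element is plain and a later one is selected is at least
\[
\frac{n_p}n\Big(1-\Big(1-\frac Nn\Big)^{B-1}\Big)\ge\frac{n_p}{3n}\min\Big\{1,\frac Nk\Big\}.
\]
Given that the subset contains both kinds of example, its expected contribution is $D/(2N)$ by symmetry. Hence
\[
\E A(\hat{\mathbf i})\ge\E\Big[\frac{n_p}{n}\cdot\frac{D}{6\max\{N,k\}}\Big].
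\]
Moreover $\Prob(n_p<n/4)\le e^{-B_0/8}$ by Hoeffding's inequality. So \eqref{eq:A} follows once we show that, with probability at least $c$,
\begin{equation}\label{eq:D}
D\ge ck\psi\quad\text{and}\quad N\le D+2k .
\end{equation}

If $k<200$, then $m=1$. Put $\hat\imath_1=1$ if exactly one example has $1\in S$ and its reward is $1$. Otherwise put $\hat\imath_1=0$, which selects nothing. The first case has probability $\frac k4(1-\frac1{2B})^{n-1}\ge\frac k4e^{-k}\ge c$. It gives $D=N=1$, and hence \eqref{eq:D}.

If $k\ge200$, let $\nu=k/(4m)\ge50$ and $H=\min\{(\log M)/9,\nu/8\}$. For large $B_0$ we have $H\ge3$. Fix a block $j$. Let $n_+$ and $n_-$ count its examples with reward $1$ and $0$, and let $X_i$ and $Y_i$ count those among them with $i\in S$. Both $n_+$ and $n_-$ have mean $\nu B$. By symmetry and Chebyshev's inequality, with probability at least $1/3$ we have $n_-\le n_+$ and $\nu_+:=n_+/B\in[\nu/2,3\nu/2]$. Condition on such values of $n_+$ and $n_-$.

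We use two standard facts. First, let $X$ be binomial with mean $\nu_+$ and success probability at most $1/2$. If $0<\epsilon\le1/2$ and $\epsilon^2\nu_+\ge3$, then $\Prob(X\ge(1+\epsilon)\nu_+)\ge e^{-9\epsilon^2\nu_+}$ \citep{KY15}. Second, multinomial counts are negatively associated, so the probability that all lie below a threshold is at most the product of the marginal probabilities \citep{JP83}.

Take $\epsilon=\sqrt{H/\nu_+}\le1/2$. Each $X_i$ reaches $\nu_++\sqrt{H\nu_+}$ with probability at least $e^{-9H}\ge1/M$. The rows are independent multinomial vectors, so the largest $X_i$ reaches this level with probability at least $1-1/e$. Let $i$ be the smallest maximizing index. Given the $X$'s, the count $Y_i$ is binomial with mean and variance at most $\nu_+$. By Cantelli's inequality, $Y_i\le\nu_++\sqrt{\nu_+}$ with probability at least $1/2$. Altogether, with probability at least $1/10$,
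\[
X_i-Y_i\ge(\sqrt H-1)\sqrt{\nu_+}\ge\tfrac14\sqrt{H\nu}\quad\text{and}\quad Y_i\le3\nu .
\]
In this case call the block \emph{successful} and put $\hat\imath_j=i$. Otherwise put $\hat\imath_j=0$.

The expected fraction of successful blocks is at least $1/10$, so the fraction is at least $1/20$ with probability at least $1/20$. Then
\[
D\ge\frac{m\sqrt{H\nu}}{80}=\frac k{320}\sqrt{H/\nu},\qquad N\le D+6m\nu\le D+2k.
\]
Finally, $m\ge\min\{d/5,k/400\}$ and $\log M\ge\frac12\log(BK)\ge1$. So $H/\nu=\min\{4m\log M/(9k),1/8\}\ge c\psi^2$. This proves \eqref{eq:D} and \eqref{eq:A}.

\emph{Comparison.} Let
\[
G=\liminf_{\alpha\to\infty}R\big(\alpha w(\hat{\mathbf i})\big)-\sup_{w\text{ good}}R(w).
\]
Take $B_0$ large, and then take $\Lambda$ large depending on $B$ and $k$. By \eqref{eq:R}, \eqref{eq:good} and \eqref{eq:A}, we have $\E G\ge c_1\psi/2$ and $\E G^2\le C\psi^2$. Set $\Delta=c_1\psi/4$. From $\E G\le\Delta+\sqrt{\E G^2\,\Prob(G>\Delta)}$ we get $\Prob(G>\Delta)\ge c$. On this event the supremum of $\hat V_B$ strictly exceeds its supremum over good $w$, so $\Reg^-\ge\Delta/8$. \qed

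\medskip
The second example shows that a small batch rewards a policy for choosing rarely logged outputs on inputs with low reward.

\begin{lemma}\label{lem:bias}
There is an absolute constant $C_1\ge1$ with the following property. If $W\ge4$, $B\ge2$ and $\beta\ge C_1\sqrt{\log(2B)/k}$, then some problem with $g=0$ and all propensities at least $1/W$ has $\E\,\Reg^-\ge c\beta$.
\end{lemma}

\textit{Proof.} There are two equally likely inputs, each with two outputs. On the first input, both outputs have score $0$, propensity $1/2$ and reward $1$, so $\rho_t=1$. On the second, a \emph{rare} output has score $w_1$, propensity $1/W$ and reward $0$. The other output has score $0$ and reward $\Delta=\beta/800$. A policy that gives probability $\theta$ to the rare output has regret $\theta\Delta/2$.

In one batch, let $U$ count the first input and let $X$ count the rare output. The weights sum to $B+Z_\theta\ge U$, where
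\[
Z_\theta=\frac{W(\theta W-1)}{W-1}\Big(X-\frac{B-U}W\Big).
\]
Let $J(\theta)=\E[U/(B+Z_\theta)]$. Here and below, terms with $U=0$ are read as zero. The function $J$ is convex and continuous on $[0,1]$, and $J\le\E\hat V_B\le J+\Delta$. Since $\E[Z_\theta|U]=0$,
\[
J(\theta)-\frac12=\frac1{B^2}\,\E\frac{UZ_\theta^2}{B+Z_\theta}.
\]
In particular $J(0)-\frac12\le\E Z_0^2/B^2=1/(2B(W-1))$.

For $\theta=1$ we have $\E[Z_1^2|U]=(B-U)(W-1)$ and $\E[Z_1^3|U]=(W-2)\,\E[Z_1^2|U]$. For $0<U<B$, the Cauchy--Schwarz inequality gives
\[
\E\Big[\frac{Z_1^2}{B+Z_1}\,\Big|\,U\Big]\ge\frac{\E[Z_1^2|U]^2}{\E[Z_1^2(B+Z_1)|U]}=\frac{(B-U)(W-1)}{B+W-2}.
\]
Since $\E[U(B-U)]=B(B-1)/4\ge B^2/8$, it follows that $J(1)-\frac12\ge(W-1)/(8(B+W-2))$. Our upper bound on $J(0)-\frac12$ is at most $2W/(W-1)^2\le8/9$ times this lower bound. Hence $J(1)-J(0)\ge\beta/200$. By convexity, $J(\theta)\le J(1)-\beta/400$ for all $\theta\le1/2$.

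The supremum of $\E\hat V_B$ therefore exceeds its supremum over $\theta\le1/2$ by at least $\beta/800$. Apply Lemma~\ref{lem:uniform} with one feature and two outputs. For large $C_1$, we have $\sup_w|\hat V_B-\E\hat V_B|<\beta/1600$ with probability at least $1/2$. On this event $\Reg^-\ge\Delta/4$. \qed

\medskip
\textit{Proof of Theorem~\ref{thm:batch}.} For the lower bound, suppose first that $B\ge B_0$. Lemma~\ref{lem:noise} gives regret $c\psi$. Either Lemma~\ref{lem:bias} gives regret $c\beta$, or $\beta\le C_1\psi$, and in both cases the claim follows. If $B<B_0$, then $\beta\ge1/B_0$. Lemma~\ref{lem:bias} then applies for $n\ge n_0$ and gives constant regret.

For the upper bound, we have $\Reg^+\le2\sup_w|\hat V_B(w)-V(w)|$. Lemma~\ref{lem:uniform}, applied to each epoch, gives $\E\sup_w|\hat V_B-\E\hat V_B|\le C\psi$. It remains to bound the bias. In case (a) it is zero, because the residuals are centered given the inputs and outputs.

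In case (b) the bias has the usual order for self-normalized importance sampling \citep{APSS17}. We include the calculation. Put $\zeta_t=\delta_t-g(x_t,y_t)-\E[\rho_1(\delta_1-g(x_1,y_1))]$. Then $\E\rho_t=1$, $\E\rho_t^2\le W$, $\E[\rho_t\zeta_t]=0$ and $|\zeta_t|\le2$. Let $P$ and $Q$ be the batch means of $\rho_t\zeta_t$ and $\rho_t$. The bias is the expectation of
\[
\frac PQ=P-P(Q-1)+\frac PQ(Q-1)^2 .
\]
The first term has mean zero. Each of the other two has mean at most $2W/B$ in absolute value, where we use $|P/Q|\le2$ for the last. So the bias is at most $\min\{2,4W/B\}\le4\beta$. \qed

\medskip
Fix $d$, $K$ and $W$. By Theorem~\ref{thm:batch}, the worst-case regret tends to zero if and only if $B\to\infty$ and $B\log B=o(n)$. The best batch size is of order $(n/\log n)^{1/3}$, discarding an incomplete last batch, and its regret is of order $(\log n/n)^{1/3}$.

This slow rate is a cost of reweighting. The doubly robust estimator of \citet{DLL11} with clipped propensities replaces $\bar\rho_t$ in $\hat V_n$ by $\pi_w(y_t|x_t)\min\{W,1/\mu_t\}/n$. It is unbiased in both cases (a) and (b). By Lemma~\ref{lem:uniform} with $B=1$, its expected regret on $\mathcal P$ is at most $CW\sqrt{d\log K/n}$.

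\section{Relation to the Experimental Evidence}

We ran no experiments, but the setup of \citet{LSR17} can be placed within these results. They use $12$ or $14$ features, lists of $1{,}000$ translations, and logs of $122{,}000$ or $30{,}000$ sentences. They test batches of size $10{,}000$ and $30{,}000$. An epoch therefore has at most $13$ batches, while $d\log(BK)>190$. This is the range $\psi=1$, where even an exact reward model does not make the worst-case regret small.

Their gains of up to two BLEU points are consistent with our results. Their training starts at the logging system and is stopped by BLEU on a validation set with references, so it need not approach a global maximizer. Our theorems show that such gains cannot be explained by a general absence of degenerate maximizers.

\section{Discussion}

We showed that the degeneracy of reweighted objectives needs neither an unrestricted policy nor a poor reward model. Under cautious logging and noisy feedback, a Gibbs model of fixed dimension suffices, and implicit exploration leaves the reverse of the logger as the only degenerate direction. Mini-batch normalization repairs the objective, at a cube-root rate that no choice of batch size improves. For Gibbs models, the memory-intensive normalization over the whole log is therefore not needed.

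Like the theorems of \citet{LGR17}, our results concern global maximizers and do not describe the path of gradient ascent. We did not optimize the constants in Theorem~\ref{thm:batch}, and we do not claim that the probability in Theorem~\ref{thm:reversal} is exact. An open question is whether reversal remains likely on every problem covered by Theorem~\ref{thm:reversal} when the number of batches is a small multiple of $d$.

\end{document}
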